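# Guesswork versus Word Length: When One Language Is Harder to Guess than Another

Claude

*Autonomous unpublished manuscript*

**Abstract.** The question considered is at which word lengths one language requires more guesses on average than another. The main objects are first-order languages, whose letters are independent and identically distributed on a finite or countable alphabet, with finite Rényi entropy of order 1/2. A set of word lengths is shown to occur for some pair of such languages if and only if the lengths at which the order is reversed have a convergent sum of reciprocals. The two languages can be chosen with equal entropy. Infinite alphabets are needed in general, but every pattern with finitely many reversals occurs on a finite alphabet. Two letters allow no reversal, three letters allow arbitrarily many, and four letters allow infinitely many. In contrast, the guesswork of a non-uniform first-order language crosses its exponential entropy estimate at most once. Both the summability condition and the single crossing can fail for periodic second-order languages.

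## 1. Introduction

When two ways of generating passwords are compared, a natural criterion is the guesswork, i.e., the average number of attempts needed when words are tried in decreasing order of probability. For independent and identically distributed letters, a comparison by entropy gives the same verdict at every word length. A comparison by guesswork need not. Andersson [1] evaluated guesswork numerically as a function of the word length $m$. For a distribution on ten letters with entropy $H$, she found that the estimate $(e^{mH}+1)/2$ is too large for $m<11$ and too small for long words. This raises two questions. Can such curves cross again? More generally, which sets can occur as the set of lengths at which one language is harder to guess than another?

Earlier work mainly concerns bounds and growth rates. Bounds in terms of entropies have been given by Massey [2], Arikan [3], Sason and Verdú [4] and Rioul [5]. Arikan showed that the growth rate is the Rényi entropy of order 1/2, so the order of two languages eventually settles if these entropies differ. Large deviations are treated by Christiansen and Duffy [6] and Beirami *et al.* [7], and Rezaee *et al.* [8] compare growth rates at equal total entropy. These results do not describe the possible patterns of reversals.

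Related phenomena are known elsewhere. Mu *et al.* [9] characterize eventual dominance for generic pairs of bounded binary experiments, and note that dominance can hold for two samples and fail for three. Arbitrarily many changes with the number of trials occur in a different testing problem in [10]. Buhler, Graham and Hales [11] construct dice that realize every tournament as the number of rolls varies.

In this paper the question is answered completely for first-order languages on finite or countable alphabets with finite Rényi entropy of order 1/2. For a set $S$ of positive integers, let $\partial S$ be the set of $m\ge1$ such that exactly one of $m$ and $m+1$ belongs to $S$. Then $S$ occurs if and only if

$$\sum_{m\in\partial S}\frac1m<\infty. \tag{1}$$

For instance, one language can be the harder one exactly at the squares, or exactly at the twin primes, but not exactly at the primes.

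Condition (1) is that of the Müntz–Szász theorem, and its necessity follows from an integral formula for guesswork. Most of the work lies in the converse. Infinitely many strict inequalities have to be met, while the number of letters having each probability must be an integer.

Section 2 introduces the languages and the expressions for their guesswork. Section 3 constructs languages with prescribed behaviour. The theorems, including those on finite alphabets, are stated and proved in Section 4, and Section 5 contains the conclusions.

## 2. Languages

Let $P(u)$ be the probability of a word $u$ of length $m$, and let $P_1\ge P_2\ge\cdots$ be these probabilities in decreasing order. The guesswork is $G_m=\sum_k kP_k$. There are $2k-1$ ordered pairs of ranks with maximum $k$, so

$$W_m:=2G_m-1=\sum_{u,v}\min\{P(u),P(v)\}. \tag{2}$$

Comparisons of $G_m$ and of $W_m$ are equivalent. Natural logarithms are used throughout.

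### 2.1. First-order Languages

A *first-order language* is given by a distribution $p=(p_j)$ with positive entries on a finite or countable alphabet. The letters of a word are drawn independently from $p$. It is always assumed that

$$B(p)=\Big(\sum_j\sqrt{p_j}\Big)^2<\infty,$$

which is automatic for finite alphabets. The Rényi entropy of order 1/2 is $\ln B(p)$, and the entropy is $H(p)=-\sum_jp_j\ln p_j$. Put

$$f_p(t)=\Big|\sum_jp_j^{1/2+it}\Big|^2,\qquad d\mu(t)=\frac{2\,dt}{\pi(1+4t^2)}.$$

The following formula comes from the well-known spectral representation of the kernel $\min\{a,b\}$; see, e.g., [12].

**Lemma 1.** *For every first-order language,*

$$W_m(p)=\int_{\mathbb R}f_p(t)^m\,d\mu(t). \tag{3}$$

*The sequence $W_m(p)^{1/m}$ is non-decreasing and tends to $B(p)$. It is strictly increasing if $p$ is not uniform.*

*Proof.* The probability measure $\mu$ has characteristic function $e^{-|x|/2}$. Hence, for $a,b>0$,

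$$\min\{a,b\}=\sqrt{ab}\,e^{-|\ln(a/b)|/2}=\int a^{1/2+it}b^{1/2-it}\,d\mu(t). \tag{4}$$

Summing over pairs of words gives (3), with absolute convergence because $B(p)<\infty$. Thus $W_m^{1/m}$ is the $L^m(\mu)$ norm of a continuous function whose maximum is $f_p(0)=B(p)$. If $p$ is not uniform, this function is not constant. ∎

### 2.2. The Leading Term

Let $p$ be non-uniform on a finite alphabet. Let $X$ take the value $\ln p_j$ with weight $\sqrt{p_j/B(p)}$, and denote its variance by $V(p)$. The distribution $p$ is called *lattice* if the numbers $\ln(p_j/p_k)$ generate a group $h\mathbb Z$ with $h>0$. In that case put $\gamma(p)=(h/4)\coth(h/4)>1$, and otherwise put $\gamma(p)=1$.

The next statement is a standard estimate of Bahadur–Rao type [13]. It is needed only for Theorem 4.

**Lemma 2.** *For a non-uniform distribution $p$ on a finite alphabet,*

$$\lim_{m\to\infty}\frac{\sqrt m\,W_m(p)}{B(p)^m}=\frac{2\gamma(p)}{\sqrt{\pi V(p)}}.$$

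*Proof.* Let $X'$ be an independent copy of $X$, and let $Y_m$ be a sum of $m$ independent copies of $X-X'$. Equations (2) and (4) give $W_m=B^m\,\mathbb E e^{-|Y_m|/2}$.

The steps have mean zero, variance $2V$ and an atom at zero. By the local limit theorem [14, Section 3.5], the law of $Y_m$ multiplied by $\sqrt{4\pi Vm}$ converges vaguely. The limit is $h$ times counting measure on $h\mathbb Z$ in the lattice case, and Lebesgue measure otherwise.

By the Berry–Esseen inequality, these measures are uniformly bounded on intervals of length one. The function $e^{-|y|/2}$ may therefore be integrated in the limit, which gives $h\coth(h/4)$ and $4$, respectively. ∎

### 2.3. Second-order Languages

In a *second-order language* the letters form a stationary Markov chain. Only one family is needed here. Divide the alphabet into cyclically ordered classes of sizes $n_1,\dots,n_d$, and let every letter be followed by a uniformly chosen letter of the next class. This irreducible periodic chain is called the *cyclic language* $(n_1,\dots,n_d)$.

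There are $N_j=n_jn_{j+1}\cdots n_{j+m-1}$ words of length $m$ starting in class $j$, with indices taken modulo $d$. Each has probability $1/(dN_j)$. If $H_m$ denotes the entropy of a word, then

$$W_m=\frac1d\sum_{j,k=1}^d\min\{N_j,N_k\},\qquad e^{H_m}=d\,(N_1\cdots N_d)^{1/d}. \tag{5}$$

## 3. Construction of Languages

In this section $S$ is a fixed set satisfying (1). Put $\sigma_m=1$ for $m\in S$ and $\sigma_m=-1$ otherwise.

By (3), guesswork is determined by the distribution of $\ln f_p$ under $\mu$. First a perturbation of this distribution is found that has the required sign at every length. Languages are then encoded as power series, and the coefficients are rounded in a way that changes $f_p$ only where it is small. The rounding error will therefore be smaller than the perturbation at all lengths simultaneously.

### 3.1. Prescribed Signs

The first lemma adapts a classical product construction from Müntz–Szász theory; compare Luxemburg and Korevaar [15].

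**Lemma 3.** *There is a real smooth function $\psi$ supported in $[-1/2,1/2]$ such that $\int\psi(y)\,dy=\int y\psi(y)\,dy=0$ and*

$$\sigma_m\int e^{my}\psi(y)\,dy\ge e^{-m}\qquad(m\ge1).$$

*Proof.* Call $\int e^{zy}\psi(y)\,dy$ the transform of $\psi$. Split $\Lambda=\{m+\frac12:m\in\partial S\}$ into a finite set $\Lambda_0$ and a set $\Lambda_1$ with $\sum_{\lambda\in\Lambda_1}4/\lambda\le1/4$. Let $\Psi_0$ be the transform of a smooth even probability density supported in $[-1/4,1/4]$. Define

$$\Psi(z)=\sigma_1z^2\Psi_0(z)\prod_{\lambda\in\Lambda_0}\Big(1-\frac{z^2}{\lambda^2}\Big)\prod_{\lambda\in\Lambda_1}\left[\Big(1-\frac{z^2}{\lambda^2}\Big)\Big(\frac{\sinh(2z/\lambda)}{2z/\lambda}\Big)^2\right].$$

Multiplying a transform by $z^2$ corresponds to differentiating twice. Multiplying it by $\sinh(az)/(az)$ corresponds to convolution with the uniform density on $[-a,a]$. Every partial product over $\Lambda_1$ is therefore the transform of a real smooth function supported in $[-1/2,1/2]$.

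For $z=it$ and $x=2t/\lambda$, the square bracket equals $(1+x^2/4)(\sin x/x)^2$, which lies in $[0,1]$. For $x^2\ge4/3$ this is immediate. For smaller $x$ it follows from $\sin x/x\le e^{-x^2/6}$.

On the imaginary axis the partial products are thus dominated by one rapidly decreasing function. By Fourier inversion, the corresponding functions converge uniformly together with all derivatives. Their limit $\psi$ has transform $\Psi$, and the double zero at the origin gives the two vanishing integrals.

At a positive integer $m$ there is one negative factor $1-m^2/\lambda^2$ for every element of $\partial S$ below $m$. Hence $\Psi(m)$ is non-zero and has sign $\sigma_m$. Moreover,

$$|\Psi(m)|\ge\prod_{\lambda\in\Lambda}\Big|1-\frac{m^2}{\lambda^2}\Big|.$$

The factors of this product fall into three ranges.

- Those with $\lambda\le m/2$ are at least one.
- Those with $\lambda>2m$ are at least $e^{-m/\lambda}$. By (1), their product is at least $e^{-o(m)}$.
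- The number $k$ of remaining factors is at most $2m\sum_{\lambda>m/2}1/\lambda=o(m)$. Each is at least $|\lambda-m|/(2m)$, and the $l$th smallest distance $|\lambda-m|$ is at least $l/4$. Their product is at least $k!/(8m)^k\ge(k/(8em))^k=e^{-o(m)}$.

Consequently $\inf_m e^m|\Psi(m)|>0$. Multiplying $\psi$ by a positive constant completes the proof. ∎

### 3.2. Power Series

Let $\mathcal A$ be the Banach space of real power series $F(z)=\sum_{j\ge0}a_jz^j$ with

$$\|F\|=\sup_j\,(j+1)^2|a_j|<\infty.$$

Then $|F|\le2\|F\|$ on the closed unit disc. Splitting a convolution sum at its midpoint gives $\|F_1F_2\|\le16\|F_1\|\|F_2\|$, so multiplication and exponentiation are continuous on $\mathcal A$. Call $F$ *strictly positive* if $\inf_j(j+1)^2a_j>0$. The strictly positive series form an open set.

Let $u$ be a real $C^2$ function with compact support in $(0,\pi)$ and cosine series $\sum_ja_j\cos j\theta$. Write $[u]=\sum_ja_jz^j$, so that $\operatorname{Re}[u](e^{i\theta})=u(\theta)$. Two integrations by parts show that $\|[u]\|$ is at most an absolute constant times $\|u\|_{C^2}$.

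For $0<\rho<1$, introduce the Poisson measure on $[0,\pi]$,

$$d\omega(\theta)=\frac{(1-\rho^2)\,d\theta}{\pi Q(\cos\theta)},\qquad Q(x)=1+\rho^2-2\rho x.$$

It satisfies $\int\cos j\theta\,d\omega=\rho^j$ for $j\ge0$, and hence

$$F(\rho)=\int\operatorname{Re}F(e^{i\theta})\,d\omega\qquad(F\in\mathcal A). \tag{6}$$

A non-zero series $K\in\mathcal A$ is called *admissible* if $K(z)=\sum_jk_j\rho^jz^j$ with non-negative integers $k_j$. It defines a first-order language with $k_j$ letters of probability $\rho^{2j}/K(\rho)$ for each $j$. For this language,

$$W_m=\int\left(\frac{|K(e^{i\theta})|^2}{K(\rho)}\right)^m d\omega,\qquad B=\frac{K(1)^2}{K(\rho)},\qquad H=\ln K(\rho)-2\rho\ln\rho\,\frac{K'(\rho)}{K(\rho)}. \tag{7}$$

The last two formulas follow from the definitions. For the first, note that $f_p(t)=|K(e^{2it\ln\rho})|^2/K(\rho)$, that $|K(e^{i\theta})|$ is even in $\theta$, and that $\int\cos(2jt\ln\rho)\,d\mu=\rho^j$. Then apply (3).

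### 3.3. Rounding

Let $\mathcal U$ be the closed subspace of all $U\in\mathcal A$ such that

$$U(\rho)=U'(\rho)=0,\qquad\operatorname{Re}U(e^{i\theta})=0\quad\text{for }0\le\theta\le3\pi/4.$$

Multiplication of $K$ by $e^U$ preserves the expressions for $B$ and $H$ in (7). It changes the integrand for $W_m$ only on $[3\pi/4,\pi]$.

**Lemma 4.** *There is an absolute constant $C_0\ge2$ such that, for every $\rho\in(0,1)$ and $j\ge0$, some $U_j\in\mathcal U$ satisfies*

$$U_j(z)=z^j+O(z^{j+1}),\qquad\|U_j\|\le\rho^{-2}C_0^{j+1}.$$

*Proof.* Let $\chi(x)=\big((x+0.9)(-0.8-x)\big)^{j+5}$ on $[-0.9,-0.8]$, and let $\chi=0$ elsewhere. The function

$$u(\theta)=Q(\cos\theta)^2\,\chi^{(j+2)}(\cos\theta)\,\sin\theta$$

is $C^2$ and has compact support in $(3\pi/4,\pi)$. With $T_l$ the Chebyshev polynomial of degree $l$, integration by parts gives

$$\int_0^\pi u(\theta)\cos l\theta\,d\theta=(-1)^j\int(Q^2T_l)^{(j+2)}(x)\,\chi(x)\,dx.$$

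This vanishes for $l<j$. The leading coefficient of $Q^2T_j$ is at least $4\rho^2$. Hence the coefficient of $z^j$ in $[u]$ has modulus at least

$$\rho^2(j+2)!\int\chi\,dx\ \ge\ \rho^2(j+2)!\,c_1^{j+1},$$

where $c_1>0$ is absolute. Cauchy's estimates for the polynomial defining $\chi$, on circles of radius one, give $\|u\|_{C^2}\le(j+4)!\,C_1^{j+1}$ with $C_1$ absolute. Dividing $[u]$ by its coefficient of $z^j$ therefore gives a series $U_j$ of the required form and size.

Finally, the density of $\omega$ and its derivative with respect to $\rho$ both have the form $R(\cos\theta)/Q(\cos\theta)^2$, where $R$ is a polynomial of degree at most one. For such a polynomial, $\int R\,\chi^{(j+2)}dx=0$. Apply (6) and its derivative in $\rho$, keeping $F=[u]$ fixed, to obtain $U_j(\rho)=U_j'(\rho)=0$. ∎

From now on, $\rho=1/(2C_0)\le1/4$.

Making the coefficients of a power series integral by successive multiplications is a familiar device; see, e.g., Harbater [16]. Lemma 4 allows it to be carried out with exponents in $\mathcal U$.

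**Lemma 5.** *Let $F\in\mathcal A$ be strictly positive. For every sufficiently large real $N$ there is $U\in\mathcal U$ such that $NFe^U$ is admissible and has no zero coefficient. Moreover, $\|U\|=O(1/N)$.*

*Proof.* Let $a_0=F(0)$. Choose $\tau_0,\tau_1,\ldots\ge0$ successively so that the coefficient of $z^j$ in

$$NF\exp\Big(\sum_{l\le j}\tau_lU_l\Big)$$

belongs to $\rho^j\mathbb Z$.

For $j=0$, take $Na_0e^{\tau_0}=\lceil Na_0\rceil$, which gives $\tau_0\le1/(Na_0)$. For $j\ge1$, multiplication by $e^{\tau_jU_j}$ leaves the lower coefficients unchanged and adds $\tau_j\lceil Na_0\rceil$ to the coefficient of $z^j$. Thus $\tau_j\le\rho^j/(Na_0)$ suffices.

Since $C_0\rho=1/2$, the series $U=\sum_j\tau_jU_j$ converges in $\mathcal U$, and

$$\|U\|\le\frac{2C_0}{\rho^2a_0N}.$$

All coefficients of $NFe^U$ have the required integrality. For large $N$ they are positive, because $Fe^U$ is then strictly positive. ∎

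### 3.4. A Pair of Languages

**Proposition 6.** *There are $c>0$ and $\delta_0>0$ with the following property. For every $\delta\in[0,\delta_0]$ there are first-order languages $p$ and $q$ on infinite alphabets such that $H(p)=H(q)$, $B(p)=e^\delta B(q)$ and*

$$\sigma_m\left(\frac{W_m(p)}{B(p)^m}-\frac{W_m(q)}{B(q)^m}\right)\ge c\,e^{-5m}\qquad(m\ge1). \tag{8}$$

*Proof.* **Step 1: the perturbation.** Let $L_0(z)=\sum_{j\ge1}z^j/j^2\in\mathcal A$. On $[0,\pi]$,

$$y_0(\theta):=2\operatorname{Re}L_0(e^{i\theta})=\frac{(\pi-\theta)^2}{2}-\frac{\pi^2}{6}.$$

This function decreases from $\pi^2/3$ to $-\pi^2/6$, and it is less than $-1.3$ on $[3\pi/4,\pi]$. Its distribution under $\omega$ has a smooth positive density $w$ on $(-\pi^2/6,\pi^2/3)$.

Take $\psi$ from Lemma 3. For small $|\varepsilon|$, the function $w+\varepsilon\psi$ is again a positive probability density. Define $y_\varepsilon$ by

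$$\int_{y_\varepsilon(\theta)}^{\pi^2/3}(w+\varepsilon\psi)\,dy=\omega([0,\theta]).$$

Then $y_\varepsilon$ has density $w+\varepsilon\psi$ under $\omega$. For $\varepsilon>0$ it follows that

$$\sigma_m\int\big(e^{my_\varepsilon}-e^{my_0}\big)\,d\omega\ge\varepsilon e^{-m}. \tag{9}$$

Since $\int\psi=0$, the functions $y_\varepsilon$ and $y_0$ agree wherever $|y_0|\ge1/2$. Their difference is thus supported in a fixed compact subinterval of $(0,3\pi/4)$. By the implicit function theorem, it tends to zero in $C^2$ as $\varepsilon\to0$. Hence

$$L_\varepsilon=L_0+\tfrac12[y_\varepsilon-y_0]$$

tends to $L_0$ in $\mathcal A$. Equation (6) and $\int y\psi(y)\,dy=0$ give $L_\varepsilon(\rho)=L_0(\rho)$.

**Step 2: a parameter for the entropy.** For real $\alpha$ with $|\alpha|<1$, put

$$b_\alpha(z)=\frac{z+\alpha}{1+\alpha z},\qquad F_{\alpha,\varepsilon}(z)=b_\alpha(\rho)\,b_\alpha(z)\,e^{L_\varepsilon(z)}.$$

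These series depend continuously on their parameters in $\mathcal A$, and $|b_\alpha|=1$ on the unit circle.

For $j\ge1$, the coefficient of $z^j$ in $b_0e^{L_0}=ze^{L_0}$ is at least $j^{-2}$. The constant coefficient of $b_\alpha e^{L_0}$ is $\alpha$. Thus $F_{\alpha,0}$ is strictly positive for all small $\alpha>0$.

Suppose that $K=NF_{\alpha,\varepsilon}e^U$ is admissible, with $U\in\mathcal U$. Then $K(\rho)=Nb_\alpha(\rho)^2e^{L_0(\rho)}$, and (7) becomes

$$\begin{aligned}
B&=Ne^{\pi^2/3-L_0(\rho)},\\
H&=\ln N+L_0(\rho)+\beta(\alpha)-2\rho\ln\rho\;L_\varepsilon'(\rho),\\
W_m/B^m&=e^{-m\pi^2/3}\int\exp\big(m\,y_\varepsilon(\theta)+2m\operatorname{Re}U(e^{i\theta})\big)\,d\omega,
\end{aligned} \tag{10}$$

where

$$\beta(\alpha)=2\ln b_\alpha(\rho)-2\rho\ln\rho\,\frac{b_\alpha'(\rho)}{b_\alpha(\rho)}.$$

The derivative of $\ln b_\alpha(z)$ with respect to $\alpha$ at $\alpha=0$ is $1/z-z$. Therefore

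$$\beta'(0)=\frac2\rho\big(1-\rho^2+(1+\rho^2)\ln\rho\big)<0,$$

because $\ln\rho<-1$.

Fix a small $\alpha>0$ for which $F_{\alpha,0}$ is strictly positive and $\beta'(\alpha)\ne0$. For all sufficiently small $\varepsilon,\delta\ge0$ there is then $\tilde\alpha$ close to $\alpha$ such that

$$\delta+\beta(\tilde\alpha)-2\rho\ln\rho\;L_\varepsilon'(\rho)=\beta(\alpha)-2\rho\ln\rho\;L_0'(\rho), \tag{11}$$

and such that $F_{\tilde\alpha,\varepsilon}$ is strictly positive. Fix $\varepsilon>0$ and $\delta_0>0$ so that this holds for every $\delta\in[0,\delta_0]$.

**Step 3: rounding.** Apply Lemma 5 to $F_{\tilde\alpha,\varepsilon}$ with multiplier $Ne^\delta$, and call the resulting language $p$. Apply it to $F_{\alpha,0}$ with multiplier $N$, and call the resulting language $q$. By (10) and (11), $H(p)=H(q)$ and $B(p)=e^\delta B(q)$.

Let $\eta=\min\{0.1,\varepsilon/8\}$. Take $N$ so large that both corrections satisfy $2|\operatorname{Re}U|\le\eta$ on the unit circle. They affect the integrals in (10) only on $[3\pi/4,\pi]$, where $y_\varepsilon=y_0<-1.3$. By the mean value theorem, each integral changes by at most

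$$m\eta e^{-1.2m}\le2\eta e^{-m}\le\tfrac14\varepsilon e^{-m}.$$

Together with (9) and $1+\pi^2/3<5$, this gives (8) with $c=\varepsilon/2$. ∎

## 4. Results

For two first-order languages, write $S(p,q)=\{m\ge1:G_m(p)>G_m(q)\}$. The elements of $\partial S(p,q)$ are called *reversals*.

### 4.1. Guesswork versus Entropy

The crossing observed in [1] cannot be followed by a second one.

**Theorem 1.** *Let $p$ be a non-uniform first-order language, and put $E_m=(e^{mH(p)}+1)/2$. There is an integer $m_0\ge1$ such that $G_m(p)<E_m$ for $m<m_0$ and $G_m(p)>E_m$ for $m>m_0$.*

*Proof.* The difference $G_m-E_m$ has the sign of $W_m^{1/m}-e^H$. By Lemma 1, the latter increases strictly to $B-e^H$. This limit is positive, since Jensen's inequality gives $\sum_jp_j\cdot p_j^{-1/2}>e^{H/2}$. ∎

### 4.2. Two First-order Languages

The following is the main result.

**Theorem 2.** *For a set $S$ of positive integers, the following statements are equivalent. Countable alphabets with $B<\infty$ are allowed.*

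*(a) $\sum_{m\in\partial S}1/m<\infty$.*

*(b) $S=S(p,q)$ for some first-order languages $p$ and $q$.*

*(c) There are first-order languages with $H(p)=H(q)$ and $B(p)=B(q)$ such that $G_m(p)>G_m(q)$ for $m\in S$ and $G_m(p)<G_m(q)$ for $m\notin S$.*

*Proof.* Proposition 6 with $\delta=0$ shows that (a) implies (c). Clearly (c) implies (b).

The remaining implication follows the usual proof of the Müntz–Szász theorem [17, Chapter 15]. Assume (b), with $S$ non-empty, and let $C=\max\{B(p),B(q)\}$. With the convention $0^z=0$, the function

$$D(z)=\int\big((f_p/C)^z-(f_q/C)^z\big)\,d\mu$$

is bounded and holomorphic for $\operatorname{Re}z>0$. It is real on the positive axis, and by (3) it is positive at an integer $m$ exactly when $m\in S$. In particular, it is not identically zero, so its zeros satisfy the Blaschke condition

$$\sum_{D(z)=0}\frac{\operatorname{Re}z}{1+|z|^2}<\infty.$$

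For every $m\in\partial S$ there is a zero in $[m,m+1]$. Each zero lies in at most two such intervals, and (a) follows. ∎

Every set $S$ with $\sum_{m\in S}1/m<\infty$ satisfies (a). This includes the squares and, by Brun's theorem, the twin primes. The set of all primes does not satisfy (a), because every odd prime then belongs to $\partial S$.

### 4.3. Finite Alphabets

**Theorem 3.**

*(a) If $\partial S$ is finite, there are first-order languages on a common finite alphabet, with $H(p)=H(q)$, such that $G_m(p)>G_m(q)$ for $m\in S$ and $G_m(p)<G_m(q)$ for $m\notin S$.*

*(b) There is a set of squares that is not of the form $S(p,q)$ for any first-order languages on finite alphabets.*

*Proof.* (a) After interchanging the roles of the languages if necessary, assume that $S$ contains every $m>M$. Apply Proposition 6 with $\delta>0$ so small that $e^{\delta M}-1<ce^{-5M}$. Then

$$\frac{W_m(p)-W_m(q)}{B(q)^m}=\left(\frac{W_m(p)}{B(p)^m}-\frac{W_m(q)}{B(q)^m}\right)+(e^{\delta m}-1)\frac{W_m(p)}{B(p)^m}.$$

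The last term is positive, and for $m\le M$ it is less than $ce^{-5m}$. Hence the left side has sign $\sigma_m$ for every $m$.

Since $B(p)>B(q)$, Lemma 1 gives $M'\ge M$ such that

$$\sigma_m\big(W_m(p)-W_m(q)\big)>0\quad(m\le M'),\qquad W_{M'}(p)^{1/M'}>B(q). \tag{12}$$

These finitely many inequalities force the entire pattern, for any pair satisfying them. Indeed, for $m>M'$,

$$W_m(p)^{1/m}\ge W_{M'}(p)^{1/M'}>B(q)\ge W_m(q)^{1/m}.$$

The quantities $B$, $H$ and $W_m$ are continuous in the distance $\sum_j|\sqrt{p_j}-\sqrt{p_j'}|$, also when zero entries are allowed. For $H$ this holds because $x^2\ln x^2$ is Lipschitz on $[0,1]$. For $W_m$ it follows from (3) and dominated convergence, because $x^{1+2it}$ is Lipschitz for each fixed $t$.

Let $p^\tau$ be obtained from $p$ by moving mass $\tau$ between two fixed letters of different probabilities. The derivative of $H(p^\tau)$ at zero is non-zero. For a small $\tau_0>0$, therefore, the pairs $(p^\tau,q)$ satisfy (12) for all $|\tau|\le\tau_0$, and $H(p^\tau)-H(q)$ has opposite signs at $\pm\tau_0$.

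Now restrict both distributions to their first $n$ letters and normalize. As $n\to\infty$ these truncations converge in the above distance, uniformly in $\tau$. Both properties thus persist for large $n$. The intermediate value theorem gives a value of $\tau$ at which the entropies agree.

(b) By the bound of Warren [18], in the form allowing zero signs [19], any $s$ real polynomials of degree at most $d$ in $v$ variables have at most $(Cds)^v$ sign vectors, where $C$ is absolute.

Fix a bound $n$ on the alphabet sizes, and regard the entries of $p$ and $q$, padded with zeros, as $2n$ variables. In each language the probabilities of words of length at most $M$ are given by at most $(M+1)^n$ monomials. Applying the bound to their differences shows that the number of possible orderings of these monomials is polynomial in $M$.

For each ordering, the differences $G_m(p)-G_m(q)$ with $m\le M$ are fixed polynomials of degree at most $M$. A second application shows that only polynomially many sets $S(p,q)\cap[1,M]$ occur.

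Choose $S$ by including each square independently with probability $1/2$. There are $2^{\lfloor\sqrt M\rfloor}$ equally likely sets $S\cap[1,M]$. Letting $M\to\infty$ shows that $S$ is realized with at most $n$ letters with probability zero. A union over $n$ completes the proof. ∎

Although finite alphabets do not give every pattern, very few letters are needed to produce many reversals.

**Theorem 4.** *The following statements hold for first-order languages.*

*(a) Two languages on two letters have no reversal.*

*(b) For every $k$ there are two languages on three letters such that $G_m(p)-G_m(q)$ changes sign at least $k$ times.*

*(c) There are two languages on four letters such that $G_m(p)-G_m(q)$ changes sign infinitely often. On five letters this is possible with $H(p)=H(q)$.*

*Proof.* (a) If $p$ and $q$ agree up to order, there is nothing to prove. Otherwise assume that $\max_jp_j<\max_jq_j$. Then $p$ arises from $q$ by flipping the letter with some probability in $(0,1/2]$.

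The word distribution of $p$ is thus an average, with positive weights, of the $2^m$ flipped versions of the word distribution of $q$. Any guessing order costs at least $G_m(q)$ for each version. No order is optimal for all versions, since their unique most probable words differ. Hence $G_m(p)>G_m(q)$ for every $m$.

For (b) and (c) the following observation is used. Let $p_j$ be proportional to $e^{-sx_j}$, where the vector $(x_j)$ is not constant, and put $\Gamma(s)=\ln\sum_je^{-sx_j}$. Then $\ln B=2\Gamma(s/2)-\Gamma(s)$. By strict convexity,

$$\frac{d}{ds}\ln B=\Gamma'(s/2)-\Gamma'(s)<0\qquad(s>0). \tag{13}$$

(b) For $0<\xi<1$, let $p(\xi)$ be proportional to $(1,e^{-s\xi},e^{-s})$. As $s$ increases from $0$ to $\infty$, $B$ decreases from $3$ to $1$. By (13), the condition $B=2$ determines $s$ as an analytic function of $\xi$. The resulting distribution is lattice exactly when $\xi$ is rational.

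The functions $g_m(\xi)=\sqrt m\,2^{-m}W_m(p(\xi))$ are continuous. They are also piecewise analytic, because the order of the words of length $m$ changes at only finitely many values of $\xi$.

By Lemma 2, the functions $g_m$ converge pointwise. Their limit equals the continuous function $2/\sqrt{\pi V(p(\xi))}$ at irrational points and exceeds it at rational points. The limit is therefore monotone on no interval.

Consequently, for every open interval and every $M$, there is $m>M$ for which $g_m$ fails to be non-increasing on that interval. This $g_m$ is strictly increasing on a subinterval. The same statement holds with the directions interchanged.

Using these two facts alternately gives lengths $m_0<\cdots<m_k$ and one interval on which $g_{m_0},\dots,g_{m_k}$ are alternately strictly increasing and strictly decreasing. Any two distinct points of this interval give the required languages.

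(c) On the non-uniform distributions with positive entries, consider the smooth map $\Xi=(B,V)$ for four letters, or $\Xi=(B,V,H)$ for five letters. In both cases the domain has larger dimension than the target. Near a point of maximal rank, the constant rank theorem gives coordinates $(x,y)\in I\times J$ in which $\Xi$ depends only on $x$. Here $I$ and $J$ are open boxes and $\dim J\ge1$.

Lattice distributions are dense. Each is proportional to $(e^{-sx_j})$ for some integer vector and some $s>0$. By (13), only countably many of them have any given value of $B$. Hence the triples $(x,y,y')$ for which $(x,y)$ is lattice and $(x,y')$ is not are dense in $I\times J\times J$.

At such a triple the two distributions have the same $B$ and $V$. Lemma 2 then gives $G_m(x,y)>G_m(x,y')$ for all large $m$.

For every $M$, the triples satisfying this inequality for some $m>M$ therefore form a dense open set. By symmetry, the same holds for the opposite inequality. Baire's theorem gives a triple in all these sets, and this triple supplies the two languages. ∎

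### 4.4. Second-order Languages

The restrictions in Theorems 1 and 2 do not extend to all irreducible Markov chains.

By (5), the cyclic language $(6,6,6)$ has $W_m=3\cdot6^m$. The cyclic language $(1,36)$ has $W_m=2\cdot6^m$ for even $m$ and $W_m=\frac{13}{4}\cdot6^m$ for odd $m$. Their order is reversed at every length, so (1) fails.

For the cyclic language $(1,1,8,8)$, the numbers $N_j$ are proportional to $(1,1,8,8)$ when $m\equiv1\pmod4$, and to $(1,8,64,8)$ when $m\equiv2\pmod4$. In these two cases (5) gives

$$\frac{W_m}{e^{H_m}}=\frac{11}{8\sqrt2}<1\qquad\text{and}\qquad\frac{W_m}{e^{H_m}}=\frac{135}{128}>1,$$

respectively. The guesswork therefore crosses the estimate $(e^{H_m}+1)/2$ infinitely often.

## 5. Conclusion

For first-order languages on finite or countable alphabets with finite Rényi entropy of order 1/2, the sets of lengths at which one language is harder to guess than another have been characterized. The reversals must have a convergent sum of reciprocals. No further restriction arises, even if the two languages have the same entropy and the same growth rate of guesswork. The result concerns the order of the two guessworks, and the relative differences in the construction are small.

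On finite alphabets every pattern with finitely many reversals occurs, but not every summable pattern does. With four letters, the order of two languages need never settle. The comparison with the exponential entropy estimate is more rigid, since a non-uniform first-order language crosses it at most once.

Two questions are left open. One is whether three letters allow infinitely many reversals. The other is how fast the number of reversals up to length $M$ can grow for a fixed pair of languages on finite alphabets.
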